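\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\CVaR}{CVaR}

\title{Risk-Averse Online Learning against an Adversary:\\ The Exact Competitive Ratio for CVaR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that must avoid large losses is often judged by the average of the worst $\alpha$ fraction of its losses, known as the conditional value at risk (CVaR). For independent and identically distributed losses, a learner can match the CVaR of the best fixed action. We determine what is achievable when the losses are adversarial. At every risk level $\alpha<1$, vanishing regret is impossible, and the optimal competitive ratio is an explicit constant $c(\alpha)<e/(e-1)$. It equals $1/(1-(1-\alpha)^{1/\alpha})$ when $1/\alpha$ is an integer. With full information, our algorithm attains this ratio with additive error $\tilde O(T^{-1/2})$. With bandit feedback, a black-box reduction attains every larger ratio at the same rate in $T$, and attains $c(\alpha)$ itself at a slower rate. The reduction covers multi-armed bandits and convex bandits. We also show that in online convex optimization, the optimal ratio for mixtures of $M$ risk levels is $\Theta(\log M)$ in the worst case.
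\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Online learning algorithms can compete with the best fixed decision in hindsight without any statistical assumption on the data \citep{freund1997,auer2002,zinkevich2003}. The classical guarantees concern the average loss. In many applications, however, the largest losses matter most. Consider a web service that selects a server configuration for each batch of requests. Its customers care about the slowest five percent of responses, and a configuration that is usually fast but occasionally stalls may be unacceptable despite its good average. The traffic also changes in ways that no fixed distribution describes. The operator therefore needs a guarantee about the tail of the losses that holds for arbitrary loss sequences. This paper determines how strong such a guarantee can be for the standard measure of tail risk, the \emph{conditional value at risk} (CVaR).

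\subsection{Setting and Motivation}

In each of $T$ rounds, a learner chooses an action and suffers a loss in $[0,1]$. Its CVaR at level $\alpha$ is the average of its $\alpha T$ largest losses. We compare this with the smallest CVaR of any fixed action on the same sequence. \citet{cardoso2019} call the difference the CVaR-regret, and they show that it can be made to vanish for convex bandits with i.i.d.\ losses.

There is a tempting route to the adversarial case. CVaR is the minimum over a threshold $z$ of an average of losses truncated at $z$ \citep{rockafellar2000}, so one can run a no-regret algorithm over pairs of actions and thresholds. The difficulty is that this algorithm changes its threshold over time, whereas its CVaR is evaluated with one threshold for the whole horizon. Low regret over pairs therefore does not imply low CVaR-regret. To our knowledge, the best available guarantee for adversarial losses comes from ignoring risk altogether. CVaR lies between the mean and $1/\alpha$ times the mean, so an ordinary no-regret algorithm has competitive ratio $1/\alpha$. At the common level $\alpha=0.05$, this ratio is $20$.

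\subsection{Our Contribution}

We find the optimal competitive ratio at every risk level.

\begin{thm}[Informal]\label{thm:informal}
For adversarial losses, the best competitive ratio for CVaR at level $\alpha$ is an explicit constant $c(\alpha)\in(1,\frac{e}{e-1})$. If $1/\alpha$ is an integer, then
\[
c(\alpha)=\frac{1}{1-(1-\alpha)^{1/\alpha}}.
\]
The constant is the same for prediction with expert advice, online convex optimization, multi-armed bandits and convex bandits.
\end{thm}

For example, $c(1/2)=4/3$ and $c(0.05)\approx1.559$. The lower bound needs only two actions and holds with full information. The matching algorithm has two ingredients. First, it charges a no-regret learner for using high thresholds, at prices that depend on which thresholds the learner has already used. Second, it follows a single random quantile of the learner's distribution over thresholds for the entire horizon. The prices are designed so that they exactly account for the risk of that quantile.

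We also study spectral risk measures, which are mixtures of CVaR at several levels. For these no universal constant is possible. In online convex optimization, the optimal worst-case ratio is of order $\log M$ for mixtures of $M$ levels, and of order $\log\log(1/\alpha_{\min})$ for arbitrary mixtures of levels above $\alpha_{\min}$.

\subsection{Related Work}

Risk-averse learning has mostly been studied with stochastic losses. For finitely many arms, there are results for the mean-variance criterion \citep{sani2012}, for CVaR \citep{galichet2013,baudry2021}, and for general functionals of the empirical loss distribution \citep{cassel2018}. The closest work to ours is \citet{cardoso2019}, whose objective and baseline we keep while removing the i.i.d.\ assumption. \citet{wang2022} minimize a sum of per-round CVaRs in convex games, and \citet{sun2016} constrain a sum of per-round risks in adversarial contextual bandits. Those objectives are additive over time, which ours is not.

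For adversarial losses, \citet{evendar2006} rule out no-regret learning for the Sharpe ratio and the mean-variance criterion, and \citet{mannor2009} prove a related impossibility for sample-path constraints. Competitive ratios have replaced regret in other non-additive problems, including adversarial bandits with knapsacks \citep{immorlica2022} and learning with vector costs \citep{kesselheim2023}. In the latter problem, costs are summed over time and a norm is taken across resources. For CVaR, the norm is taken across time.

Our proofs borrow several ideas from competitive analysis. For integer $1/\alpha$, the constant $c(\alpha)$ coincides with the randomized ratio for ski rental with purchase price $1/\alpha$ \citep{karlin1994}, and our lower bound embeds a variant of that problem. Making all purchases from one random number is standard in ski rental and its multislope version \citep{lotker2012}. Our prices keep track of the largest values seen so far, as in ad allocation with free disposal \citep{feldman2009}. Thresholds are also the usual tool for minimizing the sum of the largest coordinates offline \citep{chakrabarty2019}. Our bandit reduction uses the block sampling of \citet{awerbuch2008}, and our bounds for spectral risk adapt arguments for online covering \citep{alon2009,buchbinder2009}.

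\section{Preliminaries}

\subsection{Losses and Feedback}

Let $\X$ be a set of actions and $\F$ a class of functions from $\X$ to $[0,1]$. An adversary who knows the algorithm fixes $f_1,\dots,f_T\in\F$ in advance. In round $t$, the learner chooses $x_t\in\X$, possibly at random, and suffers $\ell_t=f_t(x_t)$. Under \emph{full information} it then observes $f_t$. Under \emph{bandit feedback} it observes only $\ell_t$. We write $\ell=(\ell_1,\dots,\ell_T)$ and $f(x)=(f_1(x),\dots,f_T(x))$.

\subsection{Risk and Baseline}

Fix an integer $1\le k<T$ and let $\alpha=k/T$. The learner knows $k$ and $T$.

\begin{definition}
For a nonnegative vector $y$, let $\Top_k(y)$ be the largest sum of at most $k$ of its entries. Define
\[
\CVaR_\alpha(y)=\frac{\Top_k(y)}{k},\qquad \CVaR_\alpha^*=\inf_{x\in\X}\CVaR_\alpha(f(x)).
\]
\end{definition}

The function $\Top_k$ is monotone, convex and subadditive. It has the standard representations
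\begin{equation}\label{eq:top}
\Top_k(y)=\min_{z\ge0}\Big\{kz+\sum_t(y_t-z)_+\Big\}=\int_0^\infty\min\big\{k,\#\{t:y_t>z\}\big\}\,dz,
\end{equation}
and the minimum is attained at the $k$th largest entry. We call $z$ a \emph{threshold} and $(y_t-z)_+$ an \emph{excess}.

\subsection{Loss Classes}

With full information, we consider finite action sets and the following convex setting.

\begin{assum}\label{as:convex}
The set $\X\subset\mathbb{R}^d$ is closed and convex with diameter at most $D$. Every $f\in\F$ is convex and has a subgradient of norm at most $G$ at every point of $\X$.
\end{assum}

With bandit feedback, we assume access to a risk-neutral algorithm that can learn from excesses.

\begin{assum}\label{as:bandit}
If $f\in\F$ and $z\in[0,1]$, then $(f-z)_+\in\F$. For each horizon $n$, there is a bandit algorithm whose actions $y_1,\dots,y_n$ satisfy $\E\sum_{i\le n}(g_i(y_i)-g_i(x))\le R(n)$ for all fixed $g_1,\dots,g_n\in\F$ and $x\in\X$.
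\end{assum}

Assumption \ref{as:bandit} holds with $R(n)=O(\sqrt{nN\log N})$ for all losses on $N$ arms \citep{auer2002}. It holds with $R(n)=\tilde O(d^{3/2}\sqrt n)$ for all convex $[0,1]$-valued losses on a convex body in $\mathbb{R}^d$ \citep{bakhtiari2026}.

\subsection{Problem Statement}

\begin{problem}[Adversarial CVaR Learning]\label{prob:main}
Given a rational $\alpha\in(0,1)$, find the smallest $\gamma$ for which some learner guarantees
\[
\sup_{f_1,\dots,f_T\in\F}\Big\{\E[\CVaR_\alpha(\ell)]-\gamma\,\CVaR_\alpha^*\Big\}\le o(1)
\]
as $T\to\infty$ with $\alpha T$ an integer.
\end{problem}

The case $\gamma=1$ corresponds to vanishing CVaR-regret. Further notation and the standard results that we use are collected in Appendix \ref{app:notation}.

\section{Theoretical Results}

We first define the constant. Divide $T$ as evenly as possible into $k$ integers $n_1\ge\dots\ge n_k$, so that each equals $m=\lfloor1/\alpha\rfloor$ or $m+1$. Let $a\in(0,1)$ solve
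\begin{equation}\label{eq:a}
\sum_{i=1}^k n_i\big(1-a^{1/n_i}\big)=k,\qquad\text{and set}\qquad c(\alpha)=\frac1{1-a}.
\end{equation}
The sum decreases strictly from $T$ to $0$ as $a$ goes from $0$ to $1$, so the solution is unique. With $\theta=1/\alpha-m$, the equation reads
\[
(1-\theta)\,m\big(1-a^{1/m}\big)+\theta\,(m+1)\big(1-a^{1/(m+1)}\big)=1,
\]
so $a$ depends only on $\alpha$. Since $n(1-a^{1/n})$ increases with $n$, we have $(1-\frac1m)^m\le a\le(1-\frac1{m+1})^{m+1}$, with equality on the left when $\theta=0$. Hence $c(\alpha)<e/(e-1)$, and $c(\alpha)\to e/(e-1)$ as $\alpha\to0$.

\begin{thm}[Full information]\label{thm:upper}
\leavevmode
\begin{enumerate}
\item[(a)] Let $|\X|=N$ and $\Lambda=\log(N(k+1))$. There is a learner such that for every loss sequence,
\[
\E[\CVaR_\alpha(\ell)]\le c(\alpha)\left(\CVaR_\alpha^*+3\sqrt{\frac{\Lambda}{\alpha T}}+\frac{\Lambda+1}{\alpha T}\right).
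\]
\item[(b)] Let Assumption \ref{as:convex} hold and let $\Lambda=\log(k+1)$. There is a deterministic learner such that for every loss sequence,
\[
\CVaR_\alpha(\ell)\le c(\alpha)\left(\CVaR_\alpha^*+3\sqrt{\frac{\Lambda}{\alpha T}}+\frac{\Lambda+1}{\alpha T}+\frac{2GD}{\alpha\sqrt T}\right).
\]
\end{enumerate}
\end{thm}

The learner in part (b) is deterministic, so its guarantee also holds against an adaptive adversary. The next result shows that no smaller ratio is possible.

\begin{thm}[Lower bound]\label{thm:lower}
Let $\X=\{0,1\}$, or let $\X=[0,1]$ with affine losses. For all $1\le k<T$, all $0\le\gamma<c(\alpha)$ and every randomized learner with full information, there is a loss sequence on which
\[
\E[\CVaR_\alpha(\ell)]\ge\gamma\,\CVaR_\alpha^*+\frac{a^2}{16}\left(1-\frac{\gamma}{c(\alpha)}\right)^2.
\]
\end{thm}

Taking $\gamma=1$ shows that the worst-case CVaR-regret is at least $a^4/16$ for every horizon. Bandit feedback does not increase the optimal ratio.

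\begin{thm}[Bandit feedback]\label{thm:bandit}
Let Assumption \ref{as:bandit} hold, let $\epsilon\in(0,1]$, and define
\begin{equation}\label{eq:params}
J=1+\left\lceil\frac{\log T}{\log(1+\epsilon)}\right\rceil,\qquad
b=\left\lceil\frac{2}{\alpha\epsilon}\Big(J+1+\frac1{\alpha\epsilon^2}\Big)\right\rceil,\qquad
n=\left\lfloor\frac Tb\right\rfloor.
\end{equation}
If $n\ge1$, then for every loss sequence, Algorithm \ref{alg:bandit} satisfies
\[
\E[\CVaR_\alpha(\ell)]\le\big(c(\alpha)+6\epsilon\big)\CVaR_\alpha^*+\frac{3R(n)+9\sqrt{n\log(J+1)}}{\alpha n}.
\]
\end{thm}

Since $b=\tilde O(\alpha^{-2}\epsilon^{-3})$ and all CVaRs lie in $[0,1]$, substitution gives the following.

\begin{corollary}\label{cor:bandit}
Let $r=\sqrt N$ for bandits with $N$ arms, and let $r=d^{3/2}$ for convex bandits in $\mathbb{R}^d$. The ratio $c(\alpha)+6\epsilon$ is achievable with additive error $\tilde O(r\alpha^{-2}\epsilon^{-3/2}T^{-1/2})$. With $\epsilon=T^{-1/5}$, the ratio $c(\alpha)$ is achievable with additive error $\tilde O(r\alpha^{-2}T^{-1/5})$.
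\end{corollary}

Thus $c(\alpha)$ is the answer to Problem \ref{prob:main} in all four settings of Theorem \ref{thm:informal}. Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:bandit} are proved in Appendices \ref{app:upper}, \ref{app:lower} and \ref{app:bandit}. The upper bounds share the following construction.

\begin{definition}[Quantiles and prices]\label{def:price}
Let $\mu_1,\mu_2,\dots$ be at most $T$ probability distributions on a finite grid $\Z\subset[0,1]$ that contains $0$. For $z\in[0,1]$ and $u\in(0,1)$, define
\[
v_t(z)=\mu_t\big((z,1]\big),\qquad Z_t(u)=\min\{z'\in\Z:v_t(z')\le u\}.
\]
For each $z$, keep $k$ registers, all initially equal to $a$. Let $\phi_t(z)$ be the smallest register value before round $t$. If $v_t(z)>\phi_t(z)$, overwrite one smallest register with $v_t(z)$ and set $w_t(z)=1-\phi_t(z)/v_t(z)$. Otherwise set $w_t(z)=0$. The \emph{price} of threshold $z$ in round $t$ is
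\[
P_t(z)=\int_0^z w_t(s)\,ds.
\]
\end{definition}

The registers are constant in $z$ between grid points, so the prices are easy to compute. Algorithm \ref{alg:outline} shows how they are used.

\begin{algorithm}[ht]
\caption{Outline of the learner for Theorem \ref{thm:upper}(a)}\label{alg:outline}
\begin{algorithmic}[1]
\State Draw $U$ uniformly from $(a,1)$, once for the whole horizon.
\For{$t=1,\dots,T$}
\State Receive a distribution $p_t$ on $\X\times\Z$ from exponential weights.
\State Let $\mu_t$ be its marginal on $\Z$, and compute $Z_t$ and $P_t$ by Definition \ref{def:price}.
\State Play an action drawn from $p_t$ conditioned on the threshold $Z_t(U)$.
\State Charge each pair $(x,z)$ the loss $L_t(x,z)=(f_t(x)-z)_++P_t(z)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Two properties of the prices drive the analysis. Both hold for every sequence $(\mu_t)$. The first says that a fixed threshold never pays more than the term $kz$ in Equation \eqref{eq:top}.

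\begin{lemma}\label{lem:budget}
For every $z\in[0,1]$, we have $0\le P_t(z)\le z$ and $\sum_tP_t(z)\le kz$.
\end{lemma}

The second says that the prices paid by the distributions $\mu_t$ equal the risk of their quantiles, integrated over all but the highest $a$ fraction of thresholds.

\begin{lemma}\label{lem:identity}
We have $\displaystyle\int_a^1\Top_k\big((Z_t(u))_t\big)\,du=\sum_t\E_{z\sim\mu_t}[P_t(z)]$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:lemmas}.

Our last result concerns spectral risk measures \citep{acerbi2002}. On $T$ losses, these are the functions
\[
\rho(y)=\sum_{j=1}^M\beta_j\CVaR_{\alpha_j}(y),\qquad\beta_j>0,\quad\sum_j\beta_j=1,\quad k_j=\alpha_jT\in\{1,\dots,T\}.
\]
Write $\rho^*=\inf_x\rho(f(x))$, $\alpha_{\min}=\min_j\alpha_j$ and $W=\sum_j\beta_j/k_j\le1/(\alpha_{\min}T)$.

\begin{thm}[Spectral risk]\label{thm:spectral}
\leavevmode
\begin{enumerate}
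\item[(a)] Let Assumption \ref{as:convex} hold and let $\Gamma=\log_2(4M)$. With full information, a deterministic learner guarantees $\rho(\ell)\le4\Gamma\rho^*+4GD\sqrt{\Gamma W}+4W$.
\item[(b)] For each $M\ge2$, there are levels $\alpha_j\ge(2M)^{-2M}$, weights $\beta_j$ and a constant $\delta>0$ with the following property. For infinitely many $T$, every learner with full information has $\E[\rho(\ell)]\ge\frac18(\log M)\rho^*+\delta$ on some sequence of linear losses on the simplex in $\mathbb{R}^M$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:spectral}. Rounding each level down to the form $2^i\alpha_{\min}$ changes $\rho$ by a factor of at most two and leaves at most $1+\log_2(1/\alpha_{\min})$ levels. The worst-case ratio over all spectral risk measures with levels at least $\alpha_{\min}$ is therefore $\Theta(\log\log(1/\alpha_{\min}))$ as $\alpha_{\min}\to0$.

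\section{Proof Sketch of Theorems \ref{thm:upper}--\ref{thm:bandit}}

\paragraph{Algorithm \ref{alg:outline} intuition}
Once a learner has suffered $k$ losses of size at least $z$, further losses below $z$ are free. Using a threshold therefore resembles a purchase paid in $k$ installments, and the excess above the threshold resembles rent. A learner that draws a fresh threshold from $\mu_t$ in every round ends up paying for the highest thresholds it draws. Following one quantile $U$ avoids this, because the same runs of the algorithm keep using the same high thresholds.

\paragraph{Upper bound}
The learner's $\Top_k$ is at most the $\Top_k$ of its thresholds plus the sum of its excesses. The variable $U$ has density $c(\alpha)$. By Lemma \ref{lem:identity}, the expected value of this bound is at most $c(\alpha)\sum_t\E_{p_t}[L_t]$. This quantity is additive over time, so an ordinary regret bound compares it with any fixed pair $(x,z)$. By Lemma \ref{lem:budget} and Equation \eqref{eq:top}, the best pair has total loss at most $k\CVaR_\alpha^*$, up to rounding. Lemma \ref{lem:budget} is what determines $a$. A smaller $a$ would improve the factor $1/(1-a)$, but the total price of a fixed threshold could then exceed $kz$.

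\paragraph{Lower bound}
One action has a small constant loss, and the other has rare losses of size one. At a random time, all losses become zero. We choose the stopping distribution and the frequency of the large losses so that the same lower bound on expected risk applies to every strategy. The baseline does better by a factor $c(\alpha)$, because it can choose the constant action exactly when the sequence lasts until round $T$.

\paragraph{Bandit feedback}
A learner that follows one quantile receives no feedback about the other thresholds. Algorithm \ref{alg:bandit} therefore runs one risk-neutral bandit algorithm per threshold, and probes each of them once per block. Probing a very high threshold can cost much more than the baseline. We prevent this by starting the algorithm for a threshold only after the risk-neutral loss has become large enough to make that threshold relevant. The probes then cost an $\epsilon$ fraction of the baseline, up to a regret term.

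\begin{algorithm}[ht]
\caption{Learner for bandit feedback}\label{alg:bandit}
\begin{algorithmic}[1]
\State Take $J,b,n$ from Equation \eqref{eq:params}. Set $z_0=0$ and $z_j=(1+\epsilon)^{j-J}$ for $1\le j\le J$.
\State Create independent copies $A_0,\dots,A_J$ of the bandit algorithm with horizon $n$.
\State Set $S_0=0$ and $\eta=\sqrt{\log(J+1)/n}$. Draw $U$ uniformly from $(a,1)$.
\For{$i=1,\dots,n$, with block $B_i=\{(i-1)b+1,\dots,ib\}$}
\State Call $j$ \emph{active} if $S_{i-1}\ge\epsilon kz_j$.
\State Let $y_{ij}$ be the next action of $A_j$ if $j$ is active, and $y_{ij}=y_{i0}$ otherwise.
\State Let $p_i(j)\propto\exp(-\eta\sum_{i'<i}\hat L_{i'}(j))$.
\State For $t\in B_i$, set $\mu_t(z_j)=p_i(j)$ and compute $Z_t,P_t$ by Definition \ref{def:price}.
\State Draw distinct probe rounds $\tau_{i0},\dots,\tau_{iJ}$ uniformly from $B_i$.
\State In round $\tau_{ij}$, play $y_{ij}$ and record $o_{ij}=f_{\tau_{ij}}(y_{ij})$.
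\State In every other round $t\in B_i$, play the $y_{ij}$ for which $z_j=Z_t(U)$.
\State Give the feedback $(o_{ij}-z_j)_+$ to each active $A_j$.
\State Set $\hat L_i(j)=(o_{ij}-z_j)_++\frac1b\sum_{t\in B_i}P_t(z_j)$ for all $j$, and $S_i=S_{i-1}+b\,o_{i0}$.
\EndFor
\State Play arbitrarily in the remaining $T-nb$ rounds.
\end{algorithmic}
\end{algorithm}

\section{Discussion}

The ratio $c(\alpha)$ is exact, but we have not shown that the additive errors are optimal. Under bandit feedback, we obtain the rate $T^{-1/2}$ for every ratio above $c(\alpha)$ and only $T^{-1/5}$ at $c(\alpha)$ itself. We do not know whether some slowdown at the optimal ratio is necessary.

Theorems \ref{thm:upper}(a) and \ref{thm:bandit} hold in expectation against an adversary who fixes the losses in advance. This matters because the algorithms reuse one random number, which an adaptive adversary could learn. In Theorem \ref{thm:upper}(b), convexity lets us average that number out. The best ratio for finitely many actions against an adaptive adversary remains open. It would also be interesting to extend Theorem \ref{thm:spectral} to bandit feedback and to general law-invariant coherent risk measures.

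\newpage
\appendix

\section{Notation and Standard Results}\label{app:notation}

Logarithms are natural unless a base is shown, and $\tilde O$ hides logarithmic factors. We abbreviate $c=c(\alpha)$, so that $c<1.6$.

We prove Theorems \ref{thm:upper} and \ref{thm:bandit} against an arbitrary fixed action $x^*$, and the statements follow by taking an infimum. Write $\OPT=\Top_k(f(x^*))$, and let $z^*$ be the $k$th largest entry of $f(x^*)$. Then
\begin{equation}\label{eq:opt}
\OPT=kz^*+\sum_t(f_t(x^*)-z^*)_+,\qquad\OPT\le k,\qquad\sum_tf_t(x^*)\le\frac{\OPT}{\alpha}.
\end{equation}

The next two bounds hold for every realized sequence. In particular, the loss in a round may depend on the current iterate.

\begin{lemma}[Exponential weights, \citealp{freund1997}]\label{lem:hedge}
Let $E$ be finite, let $\eta>0$, and let $L_1,L_2,\dots$ be finitely many functions from $E$ to $[0,1]$. Set $p_t(e)\propto\exp(-\eta\sum_{s<t}L_s(e))$. For every $e\in E$,
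\[
\sum_t\E_{p_t}[L_t]\le\frac{\eta\sum_tL_t(e)+\log|E|}{1-\exp(-\eta)}\le(1+\eta)\Big(\sum_tL_t(e)+\frac{\log|E|}\eta\Big).
\]
\end{lemma}

\begin{lemma}[Online gradient descent, \citealp{zinkevich2003}]\label{lem:ogd}
Let $\X$ be closed and convex with diameter at most $D$. Let $g_t$ be convex with subgradient $\nabla_t$ at $y_t\in\X$, and let $y_{t+1}$ be the Euclidean projection of $y_t-\eta\nabla_t$ onto $\X$. For all $0\le s\le T$ and $x\in\X$,
\[
\sum_{t=s+1}^T\big(g_t(y_t)-g_t(x)\big)\le\frac{D^2}{2\eta}+\frac\eta2\sum_{t=s+1}^T\|\nabla_t\|^2.
\]
\end{lemma}

\section{Proofs of Lemmas \ref{lem:budget} and \ref{lem:identity}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:budget}}

\begin{proof}
Since $w_t\in[0,1]$, we have $0\le P_t(z)\le z$. For the second claim, it suffices to show that $\sum_tw_t(z)\le k$ for each $z$.

Define $H(\nu)=\nu(1-a^{1/\nu})$ for $\nu>0$, and $H(0)=0$. This function is continuous and nonnegative on $[0,\infty)$, and $H''(\nu)=-(\log a)^2a^{1/\nu}/\nu^3<0$. It is therefore concave and nondecreasing.

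Fix $z$, and consider a register that is overwritten $\nu\ge1$ times. Let its successive values be $a=s_0<s_1<\dots<s_\nu\le1$. By the inequality of arithmetic and geometric means, its contribution to $\sum_tw_t(z)$ is
\[
\sum_{j=1}^\nu\Big(1-\frac{s_{j-1}}{s_j}\Big)\le\nu\Big(1-(a/s_\nu)^{1/\nu}\Big)\le H(\nu).
\]
If register $i$ is overwritten $\nu_i$ times, it follows that $\sum_tw_t(z)\le\sum_{i\le k}H(\nu_i)$.

At most one register changes per round, so $\sum_i\nu_i\le T$. By monotonicity, we may increase the counts until they sum to $T$. By concavity, moving one unit from a count to another that is smaller by at least two does not decrease $\sum_iH(\nu_i)$. Hence
\[
\sum_tw_t(z)\le\sum_{i=1}^kH(n_i)=k,
\]
where the equality is Equation \eqref{eq:a}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:identity}}

\begin{proof}
By definition, $Z_t(u)>z$ if and only if $v_t(z)>u$. Equation \eqref{eq:top} and Fubini's theorem give
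\begin{equation}\label{eq:fubini}
\int_a^1\Top_k\big((Z_t(u))_t\big)\,du=\int_0^1\int_a^1\min\big\{k,\#\{t:v_t(z)>u\}\big\}\,du\,dz.
\end{equation}
Fix $z$. At the end, its registers hold the $k$ largest elements of the multiset consisting of the numbers $v_t(z)$ and $k$ copies of $a$. For $u\ge a$, the integrand in Equation \eqref{eq:fubini} is thus the number of final register values that exceed $u$. The inner integral is then the total increase of the registers, which is
\[
\sum_t\big(v_t(z)-\phi_t(z)\big)_+=\sum_tv_t(z)w_t(z).
\]
Another application of Fubini's theorem shows that $\int_0^1v_t(s)w_t(s)\,ds=\E_{z\sim\mu_t}[P_t(z)]$.
\end{proof}

We will use Lemma \ref{lem:identity} in the following form.

\begin{lemma}\label{lem:transfer}
In the setting of Definition \ref{def:price}, let $y_t(z)\in\X$ be any action for each round $t$ and each $z\in\Z$. Then
\[
\int_a^1\Top_k\Big(\big(f_t(y_t(Z_t(u)))\big)_t\Big)\,du\le\sum_t\E_{z\sim\mu_t}\Big[\big(f_t(y_t(z))-z\big)_++P_t(z)\Big].
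\]
\end{lemma}

\begin{proof}
Let $h_t(z)=(f_t(y_t(z))-z)_+$, so that $f_t(y_t(z))\le z+h_t(z)$. The integrand is at most $\Top_k((Z_t(u))_t)+\sum_th_t(Z_t(u))$. Lemma \ref{lem:identity} evaluates the integral of the first term. For the second, $h_t\ge0$, and $Z_t(u)$ has law $\mu_t$ when $u$ is uniform on $(0,1)$. Therefore $\int_a^1h_t(Z_t(u))\,du\le\E_{\mu_t}[h_t]$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

In both parts, let $\Z=\{0,1/k,\dots,1\}$ and $\eta=\sqrt{\Lambda/k}$. Let $z^\circ$ be $z^*$ rounded up to $\Z$. By Lemma \ref{lem:budget} and Equation \eqref{eq:opt},
\begin{equation}\label{eq:comparator}
\sum_t\Big[(f_t(x^*)-z^\circ)_++P_t(z^\circ)\Big]\le\sum_t(f_t(x^*)-z^*)_++kz^\circ\le\OPT+1\le2k.
\end{equation}

\begin{proof}[Proof of part (a)]
Run Algorithm \ref{alg:outline} with $p_t(x,z)\propto\exp(-\eta\sum_{s<t}L_s(x,z))$. The losses $L_t$ lie in $[0,1]$, because $(f_t(x)-z)_+\le1-z$ and $P_t(z)\le z$. The distributions $p_t$ and the prices $P_t$ are determined by the loss sequence, so they do not depend on $U$.

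For each $t$ and $z$, draw $y_t(z)$ from $p_t(\cdot\mid z)$ independently of $U$. We may take the learner's action to be $y_t(Z_t(U))$. Since $U$ has density $c$ on $(a,1)$, applying Lemma \ref{lem:transfer} and averaging over these draws gives
\[
\E[\Top_k(\ell)]\le c\sum_t\E_{p_t}[L_t].
\]
Lemma \ref{lem:hedge} for the pair $(x^*,z^\circ)$, together with Equation \eqref{eq:comparator}, gives
\[
\sum_t\E_{p_t}[L_t]\le\OPT+1+2k\eta+\frac\Lambda\eta+\Lambda=\OPT+3\sqrt{k\Lambda}+\Lambda+1.
\]
Dividing by $k=\alpha T$ proves the claim.
\end{proof}

\begin{proof}[Proof of part (b)]
For each $z\in\Z$, let $y_t(z)$ be the iterates of online gradient descent on the convex functions $(f_t-z)_+$, with step size $D/(G\sqrt T)$. By Lemma \ref{lem:ogd}, each copy has regret at most $GD\sqrt T$. Let $\mu_t$ be exponential weights on $\Z$ with rate $\eta$ and losses
\[
L_t(z)=\big(f_t(y_t(z))-z\big)_++P_t(z)\in[0,1].
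\]
The learner plays the convex combination $x_t=c\int_a^1y_t(Z_t(u))\,du$.

Convexity of $f_t$ gives $\ell_t\le c\int_a^1f_t(y_t(Z_t(u)))\,du$. Since $\Top_k$ is monotone and convex, Lemma \ref{lem:transfer} implies that $\Top_k(\ell)\le c\sum_t\E_{\mu_t}[L_t]$. By Equation \eqref{eq:comparator}, $\sum_tL_t(z^\circ)\le\OPT+1+GD\sqrt T$. Here $\eta\le1$, so Lemma \ref{lem:hedge} gives
\[
\sum_t\E_{\mu_t}[L_t]\le\OPT+3\sqrt{k\Lambda}+\Lambda+1+2GD\sqrt T.
\]
Dividing by $k$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We construct a random loss sequence. Its parameters come from the following lemma, which is proved in Appendix \ref{app:weights}.

\begin{lemma}\label{lem:weights}
There are numbers $1=q_1\ge\dots\ge q_T\ge a$ with the following property. Set $q_t=0$ for $t>T$, $r_t=1-q_{t+k}/q_t$ for $t\le T$, and $Q=\sum_{t\le k}q_t$. Then
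\[
\sum_{t\le T}q_tr_t=Q,\qquad\sum_{t\le T}r_t\le2k,\qquad q_T\Big(\sum_{t\le T}r_t-k\Big)=aQ.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\zeta\in(0,1)$. Draw $\sigma\in\{1,\dots,T\}$ with $\P(\sigma\ge t)=q_t$, and independently draw $\xi_t\sim\mathrm{Bernoulli}(\zeta r_t)$ for each $t\le T$. Define
\[
f_t(x)=\ind\{t\le\sigma\}\big(\zeta x+(1-x)\xi_t\big).
\]
We let the learner use all of $[0,1]$ and let the baseline use only $\{0,1\}$. This covers both action sets.

\emph{The baseline.} Action $0$ satisfies $\Top_k(f(0))\le\sum_{t\le\sigma}\xi_t$, and action $1$ satisfies $\Top_k(f(1))\le\zeta k$. Choose action $1$ if $\sigma=T$ and action $0$ otherwise. By Lemma \ref{lem:weights},
\begin{equation}\label{eq:lowbase}
k\,\E[\CVaR_\alpha^*]\le\zeta\sum_tq_tr_t-\zeta q_T\Big(\sum_tr_t-k\Big)=\zeta(1-a)Q=\frac{\zeta Q}c.
\end{equation}

\emph{The learner.} Let $x'_t$ be the action that the learner would take, with the same internal randomness, if the factor $\ind\{t\le\sigma\}$ were removed from all losses. Then $x'_t$ is independent of $(\xi_t,\sigma)$, and $x_t=x'_t$ for $t\le\sigma$. Consider the set of rounds
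\[
I=\{t\le\sigma:\xi_t=1\text{ or }t>\sigma-k\}.
\]
We have
\[
\sum_{t\in I}\ell_t\ge\sum_t(1-x'_t)\,\xi_t\,\ind\{t\le\sigma\}+\zeta\sum_tx'_t\,\ind\{t\le\sigma<t+k\}.
\]
Now $\E[\xi_t\ind\{t\le\sigma\}]=\zeta q_tr_t$ and $\P(t\le\sigma<t+k)=q_t-q_{t+k}=q_tr_t$. The terms involving $x'_t$ cancel in expectation, which leaves
\[
\E\sum_{t\in I}\ell_t\ge\zeta\sum_tq_tr_t=\zeta Q.
\]

It remains to reduce $I$ to at most $k$ rounds. Let $\Xi=\sum_{t\le T}\xi_t$. The set $I$ contains at most $k$ rounds with $\xi_t=0$, and each has loss at most $\zeta$. Remove $\Xi$ of these, or all of them if there are fewer. At most $\max\{k,\Xi\}$ rounds remain, so we need to remove at most $(\Xi-k)_+$ more, each with loss at most one. Thus
\[
\Top_k(\ell)\ge\sum_{t\in I}\ell_t-\zeta\Xi-(\Xi-k)_+.
\]
For integers $\Xi>k\ge1$, we have $\Xi(\Xi-1)-2k(\Xi-k)=(\Xi-k)^2+k^2-\Xi\ge0$. Hence $(\Xi-k)_+\le\Xi(\Xi-1)/(2k)$ always holds. Also $\E[\Xi]\le2\zeta k$, and independence gives $\E[\Xi(\Xi-1)]\le(\E[\Xi])^2\le4\zeta^2k^2$. Therefore
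\begin{equation}\label{eq:lowlearner}
\E[\Top_k(\ell)]\ge\zeta Q-4\zeta^2k.
\end{equation}

\emph{Conclusion.} Let $\delta=1-\gamma/c>0$. Equations \eqref{eq:lowbase} and \eqref{eq:lowlearner} and the bound $Q\ge ak$ give
\[
\E\big[\CVaR_\alpha(\ell)-\gamma\CVaR_\alpha^*\big]\ge a\delta\zeta-4\zeta^2.
\]
For $\zeta=a\delta/8$, the right side is $a^2\delta^2/16$. The losses are independent of the learner's randomness, so some fixed realization of them attains at least this value.
\end{proof}

\subsection{Proof of Lemma \ref{lem:weights}}\label{app:weights}

\begin{proof}
Write each round as $t=jk+i$ with $1\le i\le k$ and $j\ge0$. Exactly $n_i$ rounds have a given value of $i$, so $0\le j\le n_i-1$. Define
\[
\lambda_t=\frac{j+1}{n_i}\in(0,1],\qquad q_t=a^{\lambda_t-\lambda_1}.
\]
For fixed $j$, the exponent $\lambda_t$ is nondecreasing in $i$, because $n_i$ is nonincreasing. It also does not decrease when $j$ increases by one. Indeed, a round with index $j+1$ exists only if $j+1\le m$, and then $(j+1)/m\le(j+2)/(m+1)$. Hence $1=q_1\ge\dots\ge q_T\ge a$.

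The first claim follows by telescoping, since $q_tr_t=q_t-q_{t+k}$.

Among the rounds with a given $i$, the last has $r_t=1$ and the other $n_i-1$ have $r_t=1-a^{1/n_i}$. By Equation \eqref{eq:a},
\[
\sum_{t\le T}r_t=\sum_{i=1}^k\Big[n_i\big(1-a^{1/n_i}\big)+a^{1/n_i}\Big]=k+\sum_{i=1}^ka^{1/n_i}\le2k.
\]
Finally, $\lambda_T=1$ and $\lambda_i=1/n_i$ for $i\le k$. Therefore
\[
q_T\sum_{i=1}^ka^{1/n_i}=a^{1-\lambda_1}\sum_{i=1}^ka^{\lambda_i}=aQ.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:bandit}}\label{app:bandit}

\begin{proof}
Write $R=R(n)$, $\Lambda=\log(J+1)$ and $V=\OPT/\alpha+bR$. Algorithm \ref{alg:bandit} updates only on probe rounds, so all of $y_{ij},o_{ij},p_i,P_t$ are independent of $U$.

Let $\mathcal{G}_i$ be generated by the internal randomness of all the copies $A_j$ and by the probe rounds of the blocks before $B_i$. The actions $y_{ij}$, the distribution $p_i$ and the set of active indices in block $i$ are $\mathcal{G}_i$-measurable. Given $\mathcal{G}_i$, each $\tau_{ij}$ is uniform on $B_i$. Thus, for every $z\in[0,1]$,
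\begin{equation}\label{eq:unbiased}
b\,\E\big[(o_{ij}-z)_+\mid\mathcal{G}_i\big]=\sum_{t\in B_i}(f_t(y_{ij})-z)_+.
\end{equation}
Let $I_j$ be the set of blocks in which $j$ is active. Since $S_i$ is nondecreasing, $I_j$ is a final segment of $\{1,\dots,n\}$. The index $0$ is always active.

\emph{Active blocks.} For $j\ge1$, condition on all probe rounds and on the randomness of $A_0$. For $j=0$, condition only on the probe rounds. In both cases $I_j$ is fixed, and $A_j$ faces the fixed sequence $(f_{\tau_{ij}}-z_j)_+$ for $i\in I_j$. Pad this sequence to length $n$ with the zero function, which belongs to $\F$ because it equals $(f-1)_+$. Assumption \ref{as:bandit} then gives
\begin{equation}\label{eq:active}
b\,\E\sum_{i\in I_j}(o_{ij}-z_j)_+\le b\,\E\sum_{i=1}^n(f_{\tau_{ij}}(x^*)-z_j)_++bR\le\sum_{t\le T}(f_t(x^*)-z_j)_++bR.
\end{equation}
By Equation \eqref{eq:opt}, the right side is at most $V$. The case $j=0$ shows that $\E[S_n]\le V$.

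\emph{Inactive blocks.} If $i\notin I_j$, then $y_{ij}=y_{i0}$. Equation \eqref{eq:unbiased} with $z=0$ gives
\begin{equation}\label{eq:inactive}
b\,\E\sum_{i\notin I_j}o_{ij}=b\,\E\sum_{i\notin I_j}o_{i0}\le\min\{V,\ \epsilon kz_j+b\}.
\end{equation}
The second term in the minimum holds because $S_{i-1}<\epsilon kz_j$ in the last inactive block.

\emph{Cost of the probes.} An index $j$ is ever active only if $z_j\le S_n/(\epsilon k)$. The positive thresholds form a geometric sequence, so those satisfying this inequality sum to at most $2S_n/(\epsilon^2k)$. In active blocks, use $o_{ij}\le z_j+(o_{ij}-z_j)_+$. Equations \eqref{eq:active} and \eqref{eq:inactive} and the bound $n/k\le1/(\alpha b)$ yield
\begin{equation}\label{eq:probes}
\E\sum_{i,j}o_{ij}\le\frac{2(J+1)V}b+\frac{2nV}{\epsilon^2k}\le\frac{2V}b\Big(J+1+\frac1{\alpha\epsilon^2}\Big)\le\alpha\epsilon V\le\epsilon\,\OPT+bR.
\end{equation}

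\emph{Cost of the other rounds.} For $t\in B_i$, define $y_t(z_j)=y_{ij}$ and $\ell'_t=f_t(y_t(Z_t(U)))$. Apply Lemma \ref{lem:transfer} to these $nb\le T$ rounds, and then use Equation \eqref{eq:unbiased}. This gives
\begin{equation}\label{eq:virtual}
\E[\Top_k(\ell')]\le cb\,\E\sum_{i=1}^n\sum_{j=0}^Jp_i(j)\hat L_i(j).
\end{equation}
Each $\hat L_i(j)$ lies in $[0,1]$. By Lemma \ref{lem:hedge}, the double sum exceeds $\sum_i\hat L_i(j)$ by at most $\min\{n,2\sqrt{n\Lambda}+\Lambda\}\le3\sqrt{n\Lambda}$, for every $j$.

Let $j^*\ge1$ be the smallest positive index with $z_{j^*}\ge z^*$. Since $z_1\le1/T$, we have $kz_{j^*}\le(1+\epsilon)kz^*+1$. Lemma \ref{lem:budget} and Equations \eqref{eq:active} and \eqref{eq:inactive} give
\begin{align}
b\,\E\sum_i\hat L_i(j^*)&\le kz_{j^*}+(\epsilon kz_{j^*}+b)+\sum_t(f_t(x^*)-z^*)_++bR\notag\\
&\le(1+3\epsilon)\OPT+2+b+bR.\label{eq:level}
\end{align}

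\emph{Conclusion.} The losses $\ell_t$ and $\ell'_t$ agree outside the probes, and fewer than $b$ rounds follow the last block. Hence $\Top_k(\ell)\le\Top_k(\ell')+\sum_{i,j}o_{ij}+b$. Combining Equations \eqref{eq:probes}--\eqref{eq:level},
\begin{align*}
\E[\Top_k(\ell)]&\le c\Big((1+3\epsilon)\OPT+2+b+bR+3b\sqrt{n\Lambda}\Big)+\epsilon\,\OPT+bR+b\\
&\le(c+6\epsilon)\OPT+3bR+9b\sqrt{n\Lambda}.
\end{align*}
The last line uses $c<1.6$, $b\ge2$ and $n\Lambda\ge1$. The theorem follows after dividing by $k$, because $b/k\le1/(\alpha n)$.
\end{proof}

\section{Proof of Theorem \ref{thm:spectral}}\label{app:spectral}

\subsection{Upper Bound}

\begin{proof}
The learner keeps one threshold for each risk level, starting from $z_{1,j}=0$. After observing $f_t$, it computes
\[
\chi_{t,j}=\ind\{\ell_t>z_{t,j}\},\qquad\omega_t=\sum_j\frac{\beta_j}{k_j}\chi_{t,j},\qquad S_t=\sum_{s\le t}\omega_s\ell_s,
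\]
and updates
\[
z_{t+1,j}=\max\Big\{z_{t,j}\Big(1+\frac{\chi_{t,j}}{k_j}\Big),\ \frac{S_t}{M\beta_j}\Big\}.
\]
Its actions are the iterates of online gradient descent on the functions $\omega_tf_t$, with step size $D/(G\sqrt{\Gamma W})$.

By induction on the number of rounds,
\begin{equation}\label{eq:zbound}
\beta_jz_{T+1,j}\le\frac{S_T}M+\frac{\beta_j}{k_j}\sum_tz_{t,j}\chi_{t,j}\le2S_T.
\end{equation}
The thresholds are nondecreasing, so $(\ell_t-z_{T+1,j})_+\le(\ell_t-z_{t,j})\chi_{t,j}$. Equation \eqref{eq:top} and the first inequality in Equation \eqref{eq:zbound} then give
\[
\rho(\ell)\le\sum_j\Big[\beta_jz_{T+1,j}+\frac{\beta_j}{k_j}\sum_t(\ell_t-z_{t,j})\chi_{t,j}\Big]\le S_T+\sum_t\omega_t\ell_t=2S_T.
\]

We may assume that $S_T>0$. Let $s$ be the first round with $S_s\ge S_T/2$. Since $\omega_s\le W$, we have $S_T-S_s\ge S_T/2-W$. Also $z_{s+1,j}\ge S_T/(2M\beta_j)$, so by Equation \eqref{eq:zbound} each threshold grows by a factor of at most $4M$ after round $s$. Because $(1+1/k_j)^{k_j}\ge2$, it follows that $\sum_{t>s}\chi_{t,j}\le\Gamma k_j$.

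Any sum of at most $\Gamma k_j$ entries of a nonnegative vector $y$ is at most $\Gamma\Top_{k_j}(y)$. For every $x\in\X$, we therefore have
\[
\sum_{t>s}\omega_tf_t(x)\le\Gamma\rho(f(x)),\qquad\sum_{t>s}\omega_t^2\le W\sum_{t>s}\omega_t\le\Gamma W.
\]
Lemma \ref{lem:ogd} now yields
\[
\frac{S_T}2-W\le\sum_{t>s}\omega_t\ell_t\le\Gamma\rho(f(x))+GD\sqrt{\Gamma W}.
\]
Together with $\rho(\ell)\le2S_T$, this proves part (a).
\end{proof}

\subsection{Lower Bound}

\begin{proof}
Let $K=2M$, let $\nu\ge4M^2$ be an integer, and set $\kappa=(\sum_{j=1}^MK^j)^{-1}$. The horizon consists of $M$ phases of $n=K^{2M}\nu$ rounds each. Define $k_j=K^{2j}\nu$ and $\beta_j=\kappa K^j$. The levels $\alpha_j=k_j/(Mn)$ are at least $K^{-2M}$, and neither the levels nor the weights depend on $\nu$.

Draw a uniformly random permutation $\pi$ of $\{1,\dots,M\}$. Coordinate $\pi(i)$ is \emph{alive} in phases $1,\dots,i$ and \emph{dead} afterwards. In round $t$, a dead coordinate has loss $1$. An alive coordinate $j$ has loss $K^{-j}\xi_{t,j}$, where the $\xi_{t,j}\sim\mathrm{Bernoulli}(k_j/n)$ are independent of each other and of $\pi$. Let $f_t$ be the linear function on the simplex with these coefficients.

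\emph{The baseline.} Given $\pi$, the vertex $j=\pi(M)$ has expected CVaR at most $K^{-j}\min\{1,Mk_j/k_l\}$ at level $\alpha_l$. Its expected spectral risk is thus at most
\[
\kappa\Big(\sum_{l\le j}K^{l-j}+M\sum_{l>j}K^{j-l}\Big)\le\kappa\,\frac{K+M}{K-1}\le2\kappa.
\]
Hence $\E[\rho^*]\le2\kappa$.

\emph{The learner.} Let $\bar x_{i,j}$ be the learner's average weight on coordinate $j$ during phase $i$. Let $\Delta_i$ be the expectation of its average total weight on dead coordinates during that phase. For $j=\pi(i)$, let $I_i$ be the set of rounds in phase $i$ with $\xi_{t,j}=1$. In these rounds $\ell_t\ge K^{-j}x_{t,j}$, so
\[
\Top_{k_j}(\ell)\ge K^{-j}\Big(\sum_{t\in I_i}x_{t,j}-(|I_i|-k_j)_+\Big).
\]
Given $\pi$, the action $x_t$ is independent of $\xi_{t,j}$, and $|I_i|$ has mean $k_j$ and variance at most $k_j$. Multiply by $\beta_j/k_j$, take expectations and sum over $i$. Since $k_j\ge\nu\ge4M^2$, we obtain
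\[
\E[\rho(\ell)]\ge\kappa\Big(\sum_{i=1}^M\E[\bar x_{i,\pi(i)}]-\frac12\Big).
\]
Given the history up to the end of phase $i$, the coordinate $\pi(i)$ is uniform over the $M-i+1$ alive coordinates. Thus $\E[\bar x_{i,\pi(i)}]=(1-\Delta_i)/(M-i+1)$. The harmonic sum $\sum_{i\le M}1/i$ is at least $\log M+1/2$, so
\[
\E[\rho(\ell)]\ge\kappa\log M-\kappa\sum_i\Delta_i.
\]
A spectral risk is at least the mean, and $\kappa\le1/M$. Therefore we also have $\E[\rho(\ell)]\ge\frac1M\sum_i\Delta_i\ge\kappa\sum_i\Delta_i$. Adding the two bounds gives $\E[\rho(\ell)]\ge\frac\kappa2\log M$.

It follows that $\E[\rho(\ell)-\frac18(\log M)\rho^*]\ge\frac\kappa4\log M$. Some fixed realization of the losses attains at least this value, which does not depend on $\nu$. This proves part (b).
\end{proof}

\end{document}
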